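# A Short Local Convergence Proof for Kanzow's Active Set-type Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow proposed an active set-type Newton method for continuously differentiable systems of equations with box constraints. His main theorem concerns iterates that accumulate at a regular solution: they converge to it, only Newton steps are taken in the end, and the rate is Q-superlinear, or Q-quadratic if the Jacobian is locally Lipschitz continuous. We deduce the full theorem from one elementary lemma about a single iteration. The proof needs neither the Moré–Sorensen convergence criterion nor any estimate for the projected gradient steps. From the regularity assumption, it uses only the nonsingularity of one submatrix of the Jacobian and a local error bound on the box.

**Key Words.** Box-constrained equations, Newton's method, identification of active constraints, error bound, superlinear convergence, quadratic convergence.

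## 1 Introduction

Consider the constrained nonlinear system

$$F(x)=0,\qquad x\in[l,u]. \tag{1}$$

Here the bounds satisfy $-\infty\le l_i<u_i\le+\infty$ for $i=1,\dots,n$, and $F$ is a continuously differentiable map from an open neighbourhood of the box $[l,u]\subseteq\mathbb R^n$ into $\mathbb R^n$.

Kanzow's method [7] for (1) moves the nearly active variables to their bounds and computes the others from a reduced Newton system. If this does not reduce the residual enough, a projected gradient step is taken instead. The main result, [7, Theorem 3.13], states that if a regular solution is an accumulation point of the iterates, then the whole sequence converges to it by Newton steps, at the usual rates of Newton's method.

The proof in [7] is the only one of this theorem that we know. Apart from the feasibility of the iterates, it rests on nine preparatory statements, two of which are quoted from other papers. Much of that work is spent on three tasks:

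1. The search direction is bounded by a multiple of $\|F(x^k)\|$. This uses a uniform bound on the inverses of a whole family of submatrices of the Jacobian.

2. Convergence of the whole sequence is derived from a refined form of a criterion of Moré and Sorensen [10]. For this, the accumulation point must be shown to be isolated, and both kinds of step must be shown to become short.

3. Feasibility of the full Newton step is obtained by comparing the length of the direction with the threshold that defines the active set.

We show that all three tasks can be omitted. The idea is to locate the endpoint of the full Newton step first, before asking whether the step is feasible or whether the iterates converge. Near a regular solution $x^*$, this endpoint has exactly the same active components as $x^*$, and it is much closer to $x^*$ than the current point. It is therefore feasible and is accepted. Consequently the iterates cannot leave a small ball around $x^*$, and the accumulation hypothesis serves only to place one iterate in that ball.

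The ingredients that remain are known, and we prove each of them where it is used. Identifying active constraints by a threshold that dominates the distance to the solution is an idea of Facchinei, Fischer and Kanzow [4]. Its application to (1) and the error equation (7) below are both in [7]. The passage from a small error to a small residual goes back to Facchinei and Soares [5]. The invariant ball is the classical device of the local theory of Newton's method [3, 11]; Gonçalves and Melo [6] use it for another method for constrained equations. Our contribution is the observation that these ingredients suffice.

Related active set methods, which differ from the one treated here, are studied in [8, 12]. Daryina, Izmailov and Solodov [1, 2] combine identification through an error bound with a nondegeneracy condition on a reduced system, in the setting of mixed complementarity problems. Our conditions (R1) and (R2) below divide the work in the same way. Lewis and Wylie [9] give a geometric account of Newton steps after identification.

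Section 2 recalls the method, and Section 3 contains the proof. Section 4 comments on the hypotheses.

Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $F'(x)$ is the Jacobian, and $y_+$ is the projection of $y$ onto $[l,u]$. Index sets used as subscripts select subvectors and submatrices. A matrix with no rows and columns counts as nonsingular. Statement numbers in [7] refer to the preprint.

## 2 Algorithm

The method monitors the merit function of the problem

$$\min\ f(x):=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad x\in[l,u]. \tag{2}$$

**Algorithm 2.1** (Kanzow [7])

**(S.0)** Fix $\beta,\gamma,\sigma\in(0,1)$, $s>0$, $c>0$ and $0<\delta<\frac12\min_i(u_i-l_i)$. Start with $k=0$ and some $x^0\in[l,u]$.

**(S.1)** Terminate if $x^k$ is stationary for (2).

**(S.2)** Put $\delta_k:=\min\{\delta,\,c\sqrt{\|F(x^k)\|}\}$. Let $\mathcal A_k$ consist of those $i$ for which $|x_i^k-b|\le\delta_k$ holds for a finite bound $b\in\{l_i,u_i\}$. Let $\mathcal I_k$ consist of the other indices.

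**(S.3)** For $i\in\mathcal A_k$, put $d_i^k:=b-x_i^k$, where $b$ is the bound found in (S.2). If possible, determine the remaining components of $d^k$ from

$$F'(x^k)_{\mathcal I_k\mathcal I_k}d^k_{\mathcal I_k}=-F(x^k)_{\mathcal I_k}-F'(x^k)_{\mathcal I_k\mathcal A_k}d^k_{\mathcal A_k}. \tag{3}$$

**(S.4)** If $d^k$ was found, let $\tau_k$ be the largest $\tau\in[0,1]$ such that $x_i^k+\tau d_i^k\in[l_i,u_i]$ for all $i\in\mathcal I_k$.

**(S.5)** If $d^k$ was found and

$$f(x^k+\tau_kd^k)\le\gamma f(x^k), \tag{4}$$

take the *Newton step* $x^{k+1}:=x^k+\tau_kd^k$. Otherwise take the *projected gradient step* $x^{k+1}:=[x^k-t\nabla f(x^k)]_+$, with the largest $t\in\{s,s\beta,s\beta^2,\dots\}$ for which this point satisfies
$$f(x^{k+1})\le f(x^k)-\sigma\nabla f(x^k)^T(x^k-x^{k+1}).$$

**(S.6)** Increase $k$ by one and return to (S.1).

The restriction on $\delta$ makes the bound $b$ in (S.3) unique. All iterates lie in $[l,u]$. This is clear after a projected gradient step. After a Newton step, the components in $\mathcal I_k$ are feasible by (S.4), and each component in $\mathcal A_k$ is a convex combination of $x_i^k$ and a bound.

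## 3 Convergence

Let $x^*$ be a solution of (1), and put

$$\mathcal A:=\{i\mid x_i^*\in\{l_i,u_i\}\},\qquad \mathcal I:=\{i\mid l_i<x_i^*<u_i\}.$$

The hypothesis of [7] is the following.

**Definition 3.1** The solution $x^*$ is *regular* if $F'(x^*)_{JJ}$ is nonsingular whenever $\mathcal I\subseteq J\subseteq\{1,\dots,n\}$.

We shall use only two consequences of regularity:

**(R1)** $F'(x^*)_{\mathcal I\mathcal I}$ is nonsingular.

**(R2)** $\|x-x^*\|=O(\|F(x)\|)$ as $x\to x^*$ in $[l,u]$.

Condition (R1) is the case $J=\mathcal I$. The case $J=\{1,\dots,n\}$, together with $F(x)=F'(x^*)(x-x^*)+o(\|x-x^*\|)$, gives
$$\|x-x^*\|\le\|F'(x^*)^{-1}\|\,\|F(x)\|+o(\|x-x^*\|),$$
and hence (R2).

The following lemma describes one iteration, so we drop the counter $k$. Limits and the symbols $o$ and $O$ in the lemma and its proof refer to $x\to x^*$ in $[l,u]\setminus\{x^*\}$.

**Lemma 3.2** *Let $x^*$ be a solution of (1) satisfying (R1) and (R2). If the current point $x\in[l,u]\setminus\{x^*\}$ is close enough to $x^*$, then (S.3) determines a unique direction $d$, and (S.5) takes the full Newton step to $x+d$. Moreover,*

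$$\|x+d-x^*\|=o(\|x-x^*\|). \tag{5}$$

*If $F'$ is Lipschitz continuous near $x^*$, the right-hand side can be replaced by $O(\|x-x^*\|^2)$.*

**Proof.** Write $e:=x-x^*$, and let $\rho:=\min\{\delta,c\sqrt{\|F(x)\|}\}$ be the threshold in (S.2).

*Active components.* We have $\rho\to0$, and $\|e\|=O(\rho^2)$ by (R2). For $x$ near $x^*$, each of the finitely many finite bounds $b\in\{l_i,u_i\}$ therefore satisfies

$$|x_i-b|\le\rho\iff x_i^*=b. \tag{6}$$

Indeed, if $x_i^*=b$, then $|x_i-b|\le\|e\|\le\rho$; otherwise $|x_i-b|$ has a positive limit. By (6), step (S.2) selects the sets $\mathcal A$ and $\mathcal I$, and (S.3) sets $d_{\mathcal A}=-e_{\mathcal A}$.

*Inactive components.* The matrix of (3) is now $F'(x)_{\mathcal I\mathcal I}$. By (R1) and continuity, it is invertible near $x^*$, with bounded inverse. So $d$ exists and is unique. The new error $z:=x+d-x^*=e+d$ has $z_{\mathcal A}=0$, and (3) says that $(F'(x)d)_{\mathcal I}=-F(x)_{\mathcal I}$. Hence

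$$F'(x)_{\mathcal I\mathcal I}\,z_{\mathcal I}=(F'(x)z)_{\mathcal I}=\big(F'(x)e-F(x)\big)_{\mathcal I}. \tag{7}$$

Thus $\|z\|$ is at most a constant times the norm of

$$F'(x)e-F(x)=\int_0^1\big(F'(x)-F'(x^*+te)\big)e\,dt .$$

This vector is $o(\|e\|)$ because $F'$ is continuous, and it is $O(\|e\|^2)$ if $F'$ is Lipschitz continuous near $x^*$. Both error estimates follow.

*Acceptance.* For $i\in\mathcal A$ we have $x_i+d_i=x_i^*$, and for $i\in\mathcal I$ we have $x_i+d_i\to x_i^*\in(l_i,u_i)$. So, for $x$ near $x^*$, the point $x+d$ lies in $[l,u]$ and (S.4) gives $\tau=1$. Using in turn the differentiability of $F$ at its zero $x^*$, estimate (5) and (R2), we get

$$\|F(x+d)\|=O(\|z\|)=o(\|e\|)=o(\|F(x)\|).$$

Hence (4) holds for $x$ near $x^*$. $\square$

Kanzow's theorem follows by applying the lemma repeatedly.

**Theorem 3.3** *Let $x^*$ be a regular solution of (1) or, more generally, a solution satisfying (R1) and (R2). Suppose that Algorithm 2.1 generates an infinite sequence $\{x^k\}$ that has $x^*$ as an accumulation point. Then:*

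*(a) The whole sequence converges to $x^*$.*

*(b) For all large $k$, the algorithm takes the Newton step, with $\tau_k=1$.*

*(c) The convergence is Q-superlinear, that is, $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*(d) If $F'$ is Lipschitz continuous near $x^*$, the convergence is Q-quadratic, that is, $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

**Proof.** No iterate equals $x^*$, since $\nabla f(x^*)=0$ and the algorithm would have terminated there. By Lemma 3.2, there is an $\varepsilon>0$ such that, whenever $\|x^k-x^*\|\le\varepsilon$, iteration $k$ takes the full Newton step and

$$\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.$$

Since $x^*$ is an accumulation point, some iterate lies within distance $\varepsilon$ of it. By induction, so do all later iterates, and from then on each iteration is a full Newton step that at least halves the error. This proves (a) and (b). Statements (c) and (d) are the two estimates of Lemma 3.2 at $x=x^k$. $\square$

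## 4 Concluding Remarks

We have proved [7, Theorem 3.13] by examining a single iteration near the solution. The only property of the projected gradient step that we used is that it returns a point of $[l,u]$. Theorem 3.3 therefore remains true for any other fallback rule with this property, even one that increases $f$. The particular rule matters for the separate global result [7, Theorem 3.2] on stationarity of accumulation points, which is neither used nor reproved here.

Conditions (R1) and (R2) together are strictly weaker than regularity. For $F(x)=(x_1+x_2,\,x_1+x_2)^T$ on $[0,\infty)^2$ and $x^*=0$, the set $\mathcal I$ is empty and $\|F(x)\|\ge\|x\|$ on the box, although $F'(x^*)$ is singular.

Neither condition can be deleted from Theorem 3.3. In the following two examples, $x^*=0$ and $\gamma=\frac12$, and the iterates converge only linearly.

1. For $F(x)=(x_2,\,x_1+x_2^2)^T$ on $[0,\infty)\times\mathbb R$, condition (R2) holds because $F'(0)$ is nonsingular, but (R1) fails. From $(0,t)$ with $t\ne0$, the Newton step leads to $(0,t/2)$. It multiplies $f$ by at most $\frac14$ and is accepted.

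2. For $F(x)=x^3$ on $[0,\infty)$, condition (R1) holds because $\mathcal I$ is empty, but (R2) fails. If $0<x<c^{-2}$, then (S.2) declares no index active, and the Newton step leads to $\frac23x$. It multiplies $f$ by $(\frac23)^6$ and is accepted.
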